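# How Large Can the Radius Be in Two-Stage Sample Robust Optimization? A Corner Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-policy approximation of two-stage sample robust optimization assigns one linear decision rule to a ball around each data point. Dai and Ho (2026) showed that feasibility on the whole support guarantees such rules on sufficiently small balls exactly when the support is simple. We determine how small the balls must be, for every polytope and every norm. Call the convex hull of a vertex and its neighbors a corner simplex. On a simple polytope other than a simplex, the largest radius that works for all recourse systems and all data equals the smallest inradius of a corner simplex. Up to this radius, the approximation costs no more than the exact sample robust problem with an explicitly enlarged radius. Beyond it, a system with $d(d-1)/2$ recourse variables makes the approximation infeasible on an open set of data. We obtain closed forms for budgeted uncertainty sets and show that the best perturbation of size $\delta$ of a non-simple support yields a radius of order $\delta$. For weighted budgets, the radius can be exponentially small over a whole range of budgets.

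## 1 Introduction

Two-stage stochastic linear programs model a decision that can be corrected after uncertainty is observed (Dantzig, 1955). When only a sample and a support set are known, sample robust optimization lets an adversary move each data point within a ball of radius $\epsilon$ (Bertsimas et al., 2023). The multi-policy approximation of Bertsimas et al. (2022) makes this model tractable by using a separate linear decision rule (Ben-Tal et al., 2004) on each ball.

These rules need not exist, even when every scenario has a feasible recourse action. Bertsimas et al. (2022) assume that they exist for some positive radius. Dai and Ho (2026) prove that this assumption is automatic precisely on simple supports, and they recommend perturbing the budget of a budgeted uncertainty set to make it simple. Both results concern a radius that tends to zero. A decision maker, however, must pick a number, and neither result says which numbers are allowed. The issue is visible in the lot-sizing experiment of Dai and Ho. After the budget is moved from $2$ to $1.999$, they report feasibility from the radius $64^{-2}$ downward.

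Related work does not supply this number. Bertsimas and Goyal (2012) show that affine rules are optimal on a simplex. Leclère (2026), using a theorem of Aubrun et al. (2021), characterizes when a single affine rule is exact on an entire uncertainty set for all right-hand sides. Qi and Yang (2026) certify the exactness of decision rules instance by instance. In convex analysis, Wąsowicz (2016) studies the existence of local affine selections. To our knowledge, the largest admissible neighborhood has not been studied.

We show that it is governed by the *corner simplices* of the support, each spanned by a vertex and its neighbors. The main observation is that a subset of the support carries an affine rule whenever a translate of it fits into every corner simplex. The rule is an average of the rules for those translates.

Our contributions are the following.

1. We find the exact largest radius that guarantees feasibility of the multi-policy approximation (Corollary 1). It is infinite for simplices, zero for non-simple polytopes, and otherwise equal to the smallest inradius of a corner simplex.
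2. Up to this radius, we bound the cost of the approximation for every finite data set, with a constant that depends only on the support and the norm (Theorem 4).
3. We compute the radius for budgeted uncertainty sets. We also give a compact simple approximation of every two-sided set, including those that no small budget change makes simple (Propositions 2–4).
4. We determine what a perturbation of the support can achieve, and we show that the radius is NP-hard to approximate in general (Theorem 5 and Corollary 3).

Section 2 states the question and Section 3 answers it. Section 4 treats budgeted sets, Section 5 treats general perturbations, and Section 6 concludes. Proofs not given in the text are in the appendices.

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, and $B(\xi,\epsilon)$ is the closed ball. We write $e$ for the all-ones vector, $e_i$ for the unit vectors, and $[k]=\{1,\dots,k\}$. The inradius of a set is the largest radius of a ball that it contains.

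## 2 Preliminaries and the Question

The support $\Xi\subset\mathbb R^d$ is a polytope. We take it to be full-dimensional, since otherwise we can work in its affine hull with the restricted norm. A vertex is *simple* if it lies on exactly $d$ edges, or equivalently on exactly $d$ facets. The polytope is simple if all of its vertices are.

The two-stage problem minimizes $c^\top x+\mathbb E[Q(x,\tilde\xi)]$, where
$$Q(x,\zeta)=\min_y\{q^\top y: Tx+Wy\ge h_0-H\zeta\}.$$
We assume $Q>-\infty$. Given data $\xi^1,\dots,\xi^N\in\Xi$, put $U(\xi,\epsilon)=\Xi\cap B(\xi,\epsilon)$. The sample robust problem and its multi-policy approximation minimize, respectively,
$$V^{\rm SRO}(x,\epsilon)=c^\top x+\frac1N\sum_{i=1}^N\sup_{\zeta\in U(\xi^i,\epsilon)}Q(x,\zeta),$$
$$V^{\rm MP}(x,\epsilon)=c^\top x+\frac1N\sum_{i=1}^N\inf_{y^i(\cdot)}\ \sup_{\zeta\in U(\xi^i,\epsilon)}q^\top y^i(\zeta).$$
The infimum is over affine maps that satisfy the second-stage constraints throughout $U(\xi^i,\epsilon)$. For fixed $x$, these constraints form the *recourse system*
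$$Wy+H\zeta\ge b,\qquad b=h_0-Tx. \tag{1}$$

**Definition 1.** System (1) is *globally feasible* on $\Xi$ if it has a solution $y$ for each $\zeta\in\Xi$. An *affine policy on* $U$ is an affine map $y(\cdot)$ that satisfies (1) for all $\zeta\in U$.

The convergence theorem of Bertsimas et al. (2022) uses their condition A4: for some $x$ and some $\epsilon>0$, there is an affine policy on every $U(\xi,\epsilon)$ with $\xi\in\Xi$. By their Lemma 1, this amounts to global feasibility together with affine policies near the vertices. The next result describes when the second requirement follows from the first.

**Theorem 1** (Dai and Ho, 2026, Theorems 2 and 3 and the proof of the latter). *Let $v$ be a vertex of $\Xi$.*

*(i) If $v$ is simple, every globally feasible system has an affine policy on $U(v,\epsilon)$ for some $\epsilon>0$.*

*(ii) If $v$ is not simple, there are a maximum $\varphi$ of two linear functions and a minimum $\psi$ of two linear functions such that the system $\varphi(\zeta-v)\le y\le\psi(\zeta-v)$ is globally feasible but has no affine policy on $U(v,\epsilon)$ for any $\epsilon>0$.*

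We are interested in the best radius in A4 that global feasibility implies.

**Definition 2.** A set $U\subseteq\Xi$ is *safe for* $\Xi$ if every system that is globally feasible on $\Xi$ has an affine policy on $U$. The *safe radius* is
$$\rho(\Xi)=\sup\{\epsilon\ge0: U(\xi,\epsilon)\text{ is safe for all }\xi\in\Xi\}.$$

Subsets of safe sets are safe. Every simplex contained in $\Xi$ is safe, because solutions at its vertices can be interpolated affinely (Bertsimas and Goyal, 2012).

> **Central Question:** What is the value of $\rho(\Xi)$, and how large can it be made by perturbing a non-simple support?

## 3 An Exact Formula via Corner Simplices

Write $\Xi=\{\zeta:s_j(\zeta)\ge0,\ j\in[f]\}$, with one affine function $s_j$ per facet. We scale the gradient $a_j$ of $s_j$ so that $\|a_j\|_*=1$.

Let $v$ be a simple vertex and let $J(v)$ index the $d$ facets through it. For each $j\in J(v)$, exactly one neighbor $w_{v,j}$ of $v$ lies off facet $j$. Put $u_{v,j}=s_j/s_j(w_{v,j})$ and let $g_{v,j}$ be its gradient. These $d$ functions are affine coordinates on $\mathbb R^d$. The *corner simplex* at $v$ is
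$$S_v=\operatorname{conv}\big(\{v\}\cup\{w_{v,j}:j\in J(v)\}\big)=\Big\{\zeta: u_{v,j}(\zeta)\ge0\ \ \forall j\in J(v),\ \ \sum_j u_{v,j}(\zeta)\le1\Big\}.$$

A ball $B(o,\epsilon)$ lies in $S_v$ if and only if $u_{v,j}(o)\ge\epsilon\|g_{v,j}\|_*$ for all $j$ and $1-\sum_ju_{v,j}(o)\ge\epsilon\|\sum_jg_{v,j}\|_*$. Hence the inradius $\rho_v$ of $S_v$ satisfies
$$\frac1{\rho_v}=\sum_{j\in J(v)}\|g_{v,j}\|_*+\Big\|\sum_{j\in J(v)}g_{v,j}\Big\|_*. \tag{2}$$
At $\epsilon=\rho_v$, all $d+1$ inequalities are tight. The inscribed ball $B(o_v,\rho_v)$ therefore touches every facet of $S_v$.

### 3.1 Sufficiency: A Set That Fits into Every Corner Is Safe

The following lemma drives the positive results. The case $\tau=1$ gives feasibility, and smaller values of $\tau$ will give cost bounds.

**Lemma 1.** *Let $\Xi$ be simple, let $U\subseteq\Xi$ be nonempty and compact, and let $0<\tau\le1$. Suppose that, for each vertex $v$, some translate of $U$ lies in $\tau S_v$. Then there is $z\in\Xi$ such that $U$ is contained in $(1-\tau)z+\tau\Xi$ and is safe for that polytope.*

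Since $U(\xi,\epsilon)$ lies in a ball of radius $\epsilon$, the case $\tau=1$ immediately gives the next theorem.

**Theorem 2.** *If $\Xi$ is simple and $\epsilon\le\min_v\rho_v$, then $U(\xi,\epsilon)$ is safe for every $\xi\in\Xi$.*

### 3.2 The Box as an Example

Let $\Xi=[0,1]^d$ with $d\ge2$, and use the $\ell_p$ norm. The gradients in (2) are signed unit vectors, so
$$\rho_v=\frac1{d+d^{1-1/p}}.$$
For $p=1$, Theorem 2 certifies only the radius $1/(d+1)$. In contrast, $U(v,1)=S_v$ is safe at every vertex, which might suggest that the theorem is wasteful.

The difficulty arises at data points slightly inside a corner. Consider the system
$$0\le y_{ij}\le\min\{\zeta_i,\zeta_j\}\quad(i<j),\qquad \sum_i\zeta_i-1\le\sum_{i<j}y_{ij}.$$
These are classical valid inequalities for the Boolean quadric polytope (Padberg, 1989), and $y_{ij}=\zeta_i\zeta_j$ solves them on the box. An $\ell_1$ ball centered at $e/(d+1)$ with radius above $1/(d+1)$ crosses all $d$ coordinate hyperplanes. This forces each affine $y_{ij}$ to vanish identically. The ball also contains points of the box with $\sum_i\zeta_i>1$, where the last constraint then fails. Thus, testing only balls centered at vertices can overestimate the safe radius by a factor of $d+1$.

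Failure is not always confined to data near a corner. A standard trace argument gives the following bound.

**Proposition 1.** *If $\Xi$ lies in a ball of radius $R$, then some globally feasible system has no affine policy on any ball $B(\xi,\epsilon)\subseteq\Xi$ with $\epsilon>R/d$.*

For the box and $p=\infty$, we have $R/d=1/(2d)=\rho_v$. Just above this radius, a single uniform data point causes infeasibility with probability at least $(1-2\epsilon)^d$. This bound tends to $(1-1/d)^d\ge1/4$ as $\epsilon\downarrow\rho_v$. The system in Proposition 1 has one variable per vertex, whereas the one below has polynomial size.

### 3.3 Necessity and Exact Characterization

The construction for the box extends to every simple polytope.

**Theorem 3.** *Let $\Xi$ be simple and not a simplex, and let $v$ be a vertex. There is a globally feasible system with $d(d-1)/2$ variables that has no affine policy on $U(\xi,\epsilon)$ whenever $\epsilon>\rho_v$ and $\|\xi-o_v\|<\epsilon-\rho_v$.*

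Combining the two directions answers the first part of the central question.

**Corollary 1.** *For every polytope and every norm,*
$$\rho(\Xi)=\begin{cases}+\infty&\text{if $\Xi$ is a simplex},\\ \min_v\operatorname{inradius}(S_v)&\text{if $\Xi$ is simple and not a simplex},\\ 0&\text{if $\Xi$ is not simple.}\end{cases}$$
*Moreover, the following are equivalent for $\epsilon>0$.*

*(i) The multi-policy approximation with radius $\epsilon$ is feasible for every data set and every problem whose recourse system is globally feasible for some $x$.*

*(ii) The set $U(\xi,\epsilon)$ is safe for every $\xi\in\Xi$.*

*(iii) $\epsilon\le\rho(\Xi)$.*

*Proof.* The three cases follow, in order, from interpolation, from Theorems 2 and 3, and from Theorem 1(ii). The same results show that (ii) and (iii) are equivalent. Statement (ii) implies (i) by using the given $x$. Conversely, any recourse system defines a problem with zero costs and a dummy first-stage variable. Applying (i) to a single data point gives (ii). ∎

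The bad data points in Theorem 3 include a nonempty open set. If the data are drawn independently from a distribution with support $\Xi$, then any fixed radius above $\rho(\Xi)$ makes the corresponding problem almost surely infeasible for all large $N$.

The formula also connects $\rho(\Xi)$ to the vertex–facet distance, which Beck and Shtern (2017) use to analyze conditional gradient methods. Let $\sigma(\Xi)$ be the smallest positive value of $s_j(w)$ over all facets $j$ and vertices $w$.

**Corollary 2.** *If $\Xi$ is simple and not a simplex, then $\sigma(\Xi)/(2d)\le\rho(\Xi)\le\sigma(\Xi)/2$.*

*Proof.* By (2) and the triangle inequality,
$$2\max_j\|g_{v,j}\|_*\le1/\rho_v\le2\sum_j\|g_{v,j}\|_*.$$
Since $\|g_{v,j}\|_*=1/s_j(w_{v,j})\le1/\sigma(\Xi)$, the lower bound follows. Now let $s_j(w)=\sigma(\Xi)$. The vertex $w$ does not minimize $s_j$, so it has a neighbor $v$ with $s_j(v)<s_j(w)$. Then $s_j(v)=0$ and $w=w_{v,j}$, which gives the upper bound. ∎

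### 3.4 A Finite-Sample Cost Guarantee

The safe radius controls the loss from using affine policies as well as their existence.

**Theorem 4.** *Let $\Xi$ be simple and not a simplex, and put $\kappa=\operatorname{diam}(\Xi)/\rho(\Xi)$. For every problem, data set, first-stage decision $x$, and $0<\epsilon\le\rho(\Xi)$,*
$$V^{\rm SRO}(x,\epsilon)\le V^{\rm MP}(x,\epsilon)\le V^{\rm SRO}(x,\kappa\epsilon). \tag{3}$$
*For $\epsilon>\rho(\Xi)$, no finite factor makes (3) valid for all problems. For the box with the $\ell_\infty$ norm, $\kappa=2d$, and no factor below $2d-1$ is valid.*

In particular, suppose that $Q(x,\cdot)$ is finite and $L$-Lipschitz on $\Xi$. Then $V^{\rm MP}(x,\epsilon)$ exceeds the sample average cost of $x$ by at most $L\kappa\epsilon$.

## 4 Safe Radii of Budgeted Uncertainty Sets

We now evaluate the formula for the budgeted sets of Bertsimas and Sim (2004). Throughout, $d\ge3$ and $0<\Gamma<d$.

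### 4.1 The One-Sided Budgeted Uncertainty Set

Let $\Xi^+_\Gamma=\{\zeta\in[0,1]^d:e^\top\zeta\le\Gamma\}$. This set is a simplex for $\Gamma\le1$, and it is non-simple for $\Gamma\in\{2,\dots,d-1\}$ (Dai and Ho, 2026, Corollary 5). The next result covers all other budgets.

**Proposition 2.** *Let $\Gamma=k+\theta$ with $k\in[d-1]$ and $0<\theta<1$. For every $\ell_p$ norm,*
$$\frac1{\rho(\Xi_\Gamma^+)}=\frac k{1-\theta}+\frac1\theta\left(d-k-1+\|e\|_*+\Big\|e_{k+1}+\frac{e_1+\dots+e_k}{1-\theta}\Big\|_*\right). \tag{4}$$
*The right-hand side equals $\frac{2k}{1-\theta}+\frac{2d}\theta$ for $p=\infty$, and $\frac{k+1}{1-\theta}+\frac{d-k+1}\theta$ for $p=1$.*

The safe radius thus vanishes linearly as $\theta$ approaches $0$ or $1$. A budget chosen very close to an integer gives a simple support, but its guarantee covers only very small balls. For $p=\infty$, the best budget in $(k,k+1)$ has
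$$\theta=\frac{\sqrt d}{\sqrt d+\sqrt k},\qquad \rho(\Xi^+_\Gamma)=\frac1{2(\sqrt d+\sqrt k)^2}.$$

Formula (4) can be compared with the lot-sizing experiment of Dai and Ho (2026, Section 6.2). They use $d=5$, $\Gamma=1.999$, Euclidean balls, and $\epsilon_N=N^{-2}$. Here
$$\frac1{\rho(\Xi^+_\Gamma)}=1000+\frac{3+\sqrt5+\sqrt{1000001}}{0.999}\approx2006.24,$$
so feasibility is guaranteed for all $N\ge45$. They test powers of two and report feasibility from $N=64$ onward, the first tested size above this threshold. The calculation uses none of the network data.

### 4.2 The Two-Sided Budgeted Uncertainty Set

Let $\Xi^\pm_\Gamma=\{\zeta:\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\}$. By Corollary 4 of Dai and Ho (2026), this set is simple only in the two cases below, so its safe radius is zero otherwise.

**Proposition 3.** *For the $\ell_\infty$ norm and $0<\theta<1$,*
$$\frac1{\rho(\Xi^\pm_{d-1+\theta})}=\frac{2(d-1)}{1-\theta}+\frac d\theta,\qquad \frac1{\rho(\Xi^\pm_{d-2+\theta})}=\frac{2(d-2)}{1-\theta}+\frac{2d-1}\theta.$$

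For $\Gamma<d-2$, no small change of the budget helps. A positive radius can still be obtained by placing a separate budget on the $k$ largest deviations, for each $k$.

**Proposition 4.** *Let $0<\delta<1$, and define*
$$\Gamma_k=(1-\delta)\min\{k,\Gamma\}+\frac{\delta\Gamma}{d^2}\sum_{i=1}^k(d+1-i),\qquad \Xi'=\Big\{\zeta:\sum_{i\in S}|\zeta_i|\le\Gamma_{|S|}\ \ \forall S\subseteq[d]\Big\}.$$
*Then $(1-\delta)\Xi^\pm_\Gamma\subseteq\Xi'\subseteq\Xi^\pm_\Gamma$. The polytope $\Xi'$ is simple and has a linear extended formulation of size $O(d^2)$. For every $\ell_p$ norm,*
$$\rho(\Xi')\ge\frac{\delta\Gamma}{d^3(d+1)}.$$

## 5 The Limits of Perturbation

In Propositions 2 and 4, the guaranteed radius is linear in the size of the perturbation. This order is optimal for every non-simple support, even if arbitrarily many facets may be added.

**Theorem 5.** *Let $\Xi$ be non-simple. There are constants $C_1,C_2>0$, depending on $\Xi$ and the norm, such that for all sufficiently small $\delta>0$,*
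$$C_1\delta\le\sup_{\Xi'}\rho(\Xi')\le C_2\delta.$$
*The supremum is over all polytopes within Hausdorff distance $\delta$ of $\Xi$.*

Changing only the budget can be ineffective in high dimension. To see this, consider the weighted set
$$\Xi_{\omega,\Gamma}=\{\zeta\in[0,1]^d:\omega^\top\zeta\le\Gamma\},\qquad \omega\in[1,2]^d,\quad 2<\Gamma<e^\top\omega.$$
Write $\omega(S)=\sum_{i\in S}\omega_i$, and let $\gamma=\min_{S\subseteq[d]}|\Gamma-\omega(S)|$. For the rest of this section, fix an $\ell_p$ norm.

**Proposition 5.** *We have $\gamma/(8d)\le\rho(\Xi_{\omega,\Gamma})\le\gamma/2$.*

**Corollary 3.** *(i) Let $d\ge9$ and $k=\lfloor d/3\rfloor$. There are weights for which $\rho(\Xi_{\omega,\Gamma})\le2^{-k-2}$ for every $\Gamma\in[k,d-k]$.*

*(ii) Computing a number between $\rho(\Xi_{\omega,\Gamma})$ and $2^d\rho(\Xi_{\omega,\Gamma})$ is NP-hard, even when the set is known to be simple.*

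*Proof.* (i) Take $\omega_i=1+2^{-i}$ for $i\le k$ and $\omega_i=1$ otherwise. Every multiple of $2^{-k}$ in $[k,d-k]$ is a subset sum: the first $k$ weights fix its fractional part, and the unit weights complete its integer part. Hence $\gamma\le2^{-k-1}$.

(ii) Let $n_1,\dots,n_d$ be positive integers with sum $C$, where $d\ge4$ is even. Deciding whether $d/2$ of them sum to $C/2$ is NP-complete (Garey and Johnson, 1979, problem SP12). With $\omega_i=1+n_i/C$, this asks whether some $\omega(S)$ equals $(d+1)/2$. Put $\eta=1/(2C)$ and $\Gamma=(d+1)/2+\eta/(2^{d+4}d)$. All subset sums and $(d+1)/2$ are multiples of $\eta$, so $\gamma>0$ and the set is simple. A yes-instance has $2^d\rho\le\eta/(32d)$. A no-instance has $\gamma\ge\eta/2$, and hence $\rho\ge\eta/(16d)$. ∎

Proposition 5 also suggests a remedy. If the weights are rounded within $[1,2]$ to multiples of $\eta$, and the budget to an odd multiple of $\eta/2$, then the safe radius is at least $\eta/(16d)$.

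## 6 Conclusion and Future Work

Simpleness decides whether the safe radius of a polytope is positive, and the corner simplices decide its value. This turns an asymptotic condition into an explicit range of radii, with feasibility and cost guarantees for every finite data set.

The safe radius is a worst case over recourse systems, and a particular system may tolerate larger balls. It would be useful to know the corresponding radius for network recourse, or for a bounded number of recourse variables. The constants in Theorem 5 also depend on the support. We do not know whether every well-rounded polytope has a $\delta$-approximation whose safe radius is at least a fixed power of $\delta/d$.

## Appendix A: Proof of Results in Section 3

**Proof of Lemma 1.** Put $\mu_j=\min_{\zeta\in U}s_j(\zeta)\ge0$. For each vertex $v$, let $t_v$ be the unique solution of
$$a_j^\top t_v=-\mu_j\qquad\forall j\in J(v).$$
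The translate $U+t_v$ touches all $d$ facet hyperplanes through $v$.

*Step 1: this translate fits into the corner.* Let
$$S_v^\tau=(1-\tau)v+\tau S_v=\Big\{\zeta:u_{v,j}(\zeta)\ge0\ \ \forall j\in J(v),\ \ \sum_ju_{v,j}(\zeta)\le\tau\Big\}.$$
By assumption, $U+t\subseteq S_v^\tau$ for some $t$. Then $a_j^\top t\ge-\mu_j=a_j^\top t_v$ for $j\in J(v)$. Thus $0\le u_{v,j}(\zeta+t_v)\le u_{v,j}(\zeta+t)$ for all $\zeta\in U$, which gives $U+t_v\subseteq S_v^\tau$.

*Step 2: the translations average to zero.* Suppose that $0\notin\operatorname{conv}\{t_v\}$. Then some vector $\pi$ satisfies $\pi^\top t_v>0$ for all $v$. Choose a vertex $v$ that minimizes $\pi^\top\zeta$ over $\Xi$. By linear programming duality, $\pi=\sum_{j\in J(v)}\lambda_ja_j$ with $\lambda\ge0$. Hence $\pi^\top t_v=-\sum_j\lambda_j\mu_j\le0$, a contradiction. So there are weights $\alpha_v\ge0$ with $\sum_v\alpha_v=1$ and $\sum_v\alpha_vt_v=0$.

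*Step 3: the case $\tau=1$.* Let (1) be globally feasible, and let $y_v$ be an affine policy on the simplex $S_v$. Define the affine map
$$y(\zeta)=\sum_v\alpha_v\,y_v(\zeta+t_v).$$
For $\zeta\in U$, Steps 1 and 2 give
$$Wy(\zeta)+H\zeta=\sum_v\alpha_v\big[Wy_v(\zeta+t_v)+H(\zeta+t_v)\big]\ge b.$$
Thus $U$ is safe for $\Xi$.

*Step 4: general $\tau$.* Put $z=\sum_v\alpha_vv$ and $\Xi'=(1-\tau)z+\tau\Xi$. Each $\zeta\in U$ satisfies
$$\zeta=\sum_v\alpha_v(\zeta+t_v)\in\sum_v\alpha_vS_v^\tau\subseteq\Xi'.$$
The polytope $\Xi'$ is simple, and its corner simplices are translates of the sets $\tau S_v$. The case $\tau=1$, applied to $\Xi'$, completes the proof. ∎

**Proof of Proposition 1.** Let $\Xi\subseteq B(o,R)$. Introduce a variable $y_w$ for each vertex $w$, with constraints $y_w\ge0$, $\sum_wy_w=1$, and $\sum_wy_ww=\zeta$. This system is globally feasible.

Suppose that it has an affine policy on $B(\xi,\epsilon)$. Differentiating the equations gives $\sum_w(w-o)\nabla y_w^\top=I$. Nonnegativity on the ball gives $\epsilon\|\nabla y_w\|_*\le y_w(\xi)$. Taking traces, we obtain
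$$d\le R\sum_w\|\nabla y_w\|_*\le R/\epsilon.\qquad∎$$

**Proof of Theorem 3.** Number the facets through $v$ by $1,\dots,d$ and write $u_i=u_{v,i}$. For $M>0$, consider the system
$$0\le y_{ij}\le\min\{u_i(\zeta),u_j(\zeta)\}\quad(i<j),\qquad \sum_iu_i(\zeta)-1\le M\sum_{i<j}y_{ij}. \tag{A.1}$$

We first choose $M$ so that (A.1) is globally feasible. At a vertex $w$, set $y_{ij}=\min\{u_i(w),u_j(w)\}$. If at most one $u_i(w)$ is positive, then $w$ is $v$ or a neighbor of $v$. In that case $\sum_iu_i(w)\le1$, and the last constraint holds. Otherwise $\sum_{i<j}y_{ij}>0$, and it holds for large $M$. One value of $M$ serves all vertices, and convexity extends feasibility to $\Xi$.

Now let $\|\xi-o_v\|<\epsilon-\rho_v$, and suppose that (A.1) has an affine policy on $U(\xi,\epsilon)$. The open ball $O$ of radius $\epsilon$ around $\xi$ contains $B(o_v,\rho_v)$. It therefore meets every facet of $S_v$.

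In particular, $O$ meets the facet $F_i=\Xi\cap\{u_i=0\}$. Since $O$ is open, $O\cap F_i$ affinely spans the hyperplane $\{u_i=0\}$. The affine function $y_{ij}$ vanishes on $O\cap F_i$, so it is a multiple of $u_i$. For the same reason, it is a multiple of $u_j$. These two functions are linearly independent, so $y_{ij}\equiv0$. The last constraint of (A.1) now requires $\sum_iu_i\le1$ on $U(\xi,\epsilon)$.

The ball $O$ also contains a point $\zeta'\in S_v$ with $\sum_iu_i(\zeta')=1$. Since $\Xi\ne S_v$, some $w\in\Xi$ has $\sum_iu_i(w)>1$. Points of the segment $(\zeta',w]$ close to $\zeta'$ lie in $U(\xi,\epsilon)$ and violate this requirement. ∎

**Proof of Theorem 4.** The first inequality in (3) holds because every feasible policy costs at least $Q$ pointwise.

For the second, put $\tau=\epsilon/\rho(\Xi)$. Each $\tau S_v$ contains a ball of radius $\epsilon$. By Lemma 1, $U(\xi^i,\epsilon)$ is contained in, and safe for, a polytope $\Xi_i=(1-\tau)z_i+\tau\Xi\subseteq\Xi$. This polytope contains $\xi^i$ and has diameter $\kappa\epsilon$, so $\Xi_i\subseteq U(\xi^i,\kappa\epsilon)$.

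Let $\bar Q_i$ be the supremum of $Q(x,\cdot)$ over $U(\xi^i,\kappa\epsilon)$. We may assume that every $\bar Q_i$ is finite. System (1), with the added constraint $q^\top y\le\bar Q_i$, is globally feasible on $\Xi_i$. It therefore has an affine policy on $U(\xi^i,\epsilon)$. Averaging over $i$ proves (3).

If $\epsilon>\rho(\Xi)$, take the system of Theorem 3 at a minimizing vertex, with zero costs and the single data point $o_v$. Then $V^{\rm MP}(x,\epsilon)=\infty$, while $V^{\rm SRO}$ is zero at every radius.

Finally, consider the box with the $\ell_\infty$ norm. Let $0<\epsilon\le1/(2d)$ and $1\le\kappa'<2d-1$, and put $\ell=(\kappa'+1)\epsilon$. Take $c=0$, the single data point $\epsilon e$, and the second-stage problem
$$\min\{y_0:\ y_0,y_1\ge0,\quad y_0+y_1\ge e^\top\zeta-\ell,\quad y_1\le e^\top\zeta-\zeta_i\ \ \forall i\}.$$
Its value is $\max\{0,\max_i\zeta_i-\ell\}$, which vanishes on $U(\epsilon e,\kappa'\epsilon)=[0,\ell]^d$. An affine policy on $U(\epsilon e,\epsilon)=[0,2\epsilon]^d$ has $y_1=0$ at the origin and at each $2\epsilon e_i$. Hence $y_1\equiv0$, and $y_0(2\epsilon e)\ge2d\epsilon-\ell>0$. So (3) fails with the factor $\kappa'$, and therefore with every smaller factor. ∎

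## Appendix B: Proof of Results in Section 4

**Proof of Proposition 2.** The vertices are the $0/1$ vectors with at most $k$ ones and the permutations of $v=e_1+\dots+e_k+\theta e_{k+1}$ (Dai and Ho, 2026, Proposition 5). The neighbors of $v$ arise by exchanging coordinate $k+1$ with another coordinate, or by setting it to zero. The functions $u_{v,j}$ are therefore
$$\frac{1-\zeta_i}{1-\theta}\quad(i\le k),\qquad\frac{\zeta_i}\theta\quad(i\ge k+2),\qquad\frac{\Gamma-e^\top\zeta}\theta.$$
Their gradients sum to $-\theta^{-1}\big(e_{k+1}+(e_1+\dots+e_k)/(1-\theta)\big)$. By (2), $1/\rho_v$ equals the right-hand side of (4).

At a $0/1$ vertex, the edges are parallel to the axes. At most $d-k$ of them have length $\theta$, and the others have length $1$. Hence the right-hand side of (2) is at most $k+(d-k+\|e\|_*)/\theta$. This does not exceed (4), since the last norm in (4) is at least $1$. Corollary 1 gives the formula. The two special cases follow from $\frac1{\theta(1-\theta)}=\frac1\theta+\frac1{1-\theta}$. ∎

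**Proof of Proposition 3.** In each case, the vertices are the signed permutations of a single vector (Dai and Ho, 2026, Proposition 3). It suffices to evaluate (2) there, with the dual norm $\ell_1$.

For $\Gamma=d-1+\theta$, take $v=(1,\dots,1,\theta)$. Its neighbors exchange $\theta$ with a one or change its sign. The functions $u_{v,j}$ are $(1-\zeta_i)/(1-\theta)$ for $i<d$, and $(\Gamma-e^\top\zeta)/(2\theta)$. Both terms in (2) equal $(d-1)/(1-\theta)+d/(2\theta)$.

For $\Gamma=d-2+\theta$, take $v=(1,\dots,1,\theta,0)$. Its neighbors exchange $\theta$ with a one or equal $(1,\dots,1,0,\pm\theta)$. The functions are $(1-\zeta_i)/(1-\theta)$ for $i\le d-2$, and $(\Gamma-\sum_{i<d}\zeta_i\pm\zeta_d)/(2\theta)$. The two terms in (2) are $(d-2)/(1-\theta)+d/\theta$ and $(d-2)/(1-\theta)+(d-1)/\theta$. ∎

**Proof of Proposition 4.** The numbers $\Gamma(d+1-i)/d^2$, $i\in[d]$, are at most $1$ and sum to at most $\Gamma$. Hence $(1-\delta)\min\{k,\Gamma\}\le\Gamma_k\le\min\{k,\Gamma\}$, which proves the inclusions.

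The constraints with $|S|=k$ hold if and only if $kt_k+\sum_i\max\{|\zeta_i|-t_k,0\}\le\Gamma_k$ for some $t_k$ (Ogryczak and Tamir, 2003). This gives the extended formulation.

Put $\nu_k=\Gamma_k-\Gamma_{k-1}$. Define $\Delta_k=\nu_k-\nu_{k+1}$ for $k<d$ and $\Delta_d=2\nu_d$. Since $\min\{k,\Gamma\}$ is concave and nondecreasing in $k$, every $\Delta_k$ is at least $\delta\Gamma/d^2$. In particular, $\nu_1>\dots>\nu_d>0$.

The set $\Xi'$ is the usual signed permutahedron of $\nu$. Indeed, any objective with $\pi_1\ge\dots\ge\pi_d\ge0$ is a nonnegative combination of the vectors $e_1+\dots+e_k$, so it is maximized at $\nu$. By symmetry, the vertices are the signed permutations of $\nu$.

Exactly $d$ of the defining linear inequalities are tight at $\nu$, namely $\zeta_1+\dots+\zeta_k\le\Gamma_k$ for $k\in[d]$. Thus $\Xi'$ is simple. The neighbor off the $k$th facet is obtained by exchanging coordinates $k$ and $k+1$, or by changing the last sign if $k=d$. Its slack is $\Delta_k$. For the $\ell_\infty$ norm, (2) gives
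$$\frac1{\rho(\Xi')}=2\sum_{k=1}^d\frac k{\Delta_k}\le\frac{d^3(d+1)}{\delta\Gamma}.$$
The bound extends to every $\ell_p$ norm because an $\ell_p$ ball lies in the $\ell_\infty$ ball of the same radius. ∎

## Appendix C: Proof of Results in Section 5

**Proof of Theorem 5.** *Lower bound.* We use the classical device of perturbing right-hand sides (Charnes, 1952). For $\beta\in(0,1)^f$, put $\Xi_t=\{\zeta:s_j(\zeta)\ge t\beta_j\ \forall j\}$. Fix an interior point $o$ of $\Xi$ and let $\eta=\min_js_j(o)$. For $0<t<\eta$,
$$(1-t/\eta)\Xi+(t/\eta)o\subseteq\Xi_t\subseteq\Xi.$$
So $\Xi_t$ is within Hausdorff distance $t\operatorname{diam}(\Xi)/\eta$ of $\Xi$.

For each set $I$ of $d$ indices with independent normals, let $\zeta_I(t)$ solve $s_j(\zeta)=t\beta_j$ for $j\in I$. For $l\notin I$, the slack $s_l(\zeta_I(t))-t\beta_l$ is affine in $t$. Its slope is a linear form in $\beta$ in which $\beta_l$ has coefficient $-1$. Choose $\beta$ so that these finitely many slopes are nonzero. Then there is $C>0$ such that all these slacks have absolute value at least $Ct$ for small $t>0$.

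Consequently, $\Xi_t$ is simple and $\sigma(\Xi_t)\ge Ct$. Corollaries 1 and 2 give $\rho(\Xi_t)\ge Ct/(2d)$. Taking $t=\eta\delta/\operatorname{diam}(\Xi)$ proves the lower bound.

*Upper bound.* Translate a non-simple vertex to the origin. Take $\varphi$ and $\psi$ from Theorem 1(ii), and let $L$ be a Lipschitz constant for both. Suppose that the upper bound fails. Then there are $\delta_n\downarrow0$ and polytopes $\Xi_n$ within distance $\delta_n$ of $\Xi$ such that $\rho(\Xi_n)/\delta_n\to\infty$. Put $\epsilon_n=\min\{\rho(\Xi_n),\sqrt{\delta_n}\}$, so that $\epsilon_n\to0$ and $\delta_n/\epsilon_n\to0$.

The system $\varphi(\zeta)-L\delta_n\le y\le\psi(\zeta)+L\delta_n$ is globally feasible on $\Xi_n$. Choose $\xi_n\in\Xi_n$ with $\|\xi_n\|\le\delta_n$. By Corollary 1, the system has an affine policy $y_n$ on $\Xi_n\cap B(\xi_n,\epsilon_n)$. Define $\hat y_n(\zeta)=y_n(\epsilon_n\zeta)/\epsilon_n$.

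Fix $\zeta\in\Xi$ with $\|\zeta\|<1$. For large $n$, we have $\epsilon_n\zeta\in\Xi$. Hence there are points $\zeta_n$ with $\epsilon_n\zeta_n\in\Xi_n$ and $\|\zeta_n-\zeta\|\le\delta_n/\epsilon_n$. Eventually $\|\epsilon_n\zeta_n-\xi_n\|\le\epsilon_n\|\zeta\|+2\delta_n\le\epsilon_n$. Positive homogeneity of $\varphi$ and $\psi$ then gives
$$\varphi(\zeta_n)-L\delta_n/\epsilon_n\le\hat y_n(\zeta_n)\le\psi(\zeta_n)+L\delta_n/\epsilon_n. \tag{C.1}$$

Applying (C.1) to $d+1$ affinely independent points $\zeta$ shows that the coefficients of $\hat y_n$ are bounded. A subsequence converges to an affine function $\hat y$. By (C.1), $\varphi\le\hat y\le\psi$ on $\{\zeta\in\Xi:\|\zeta\|<1\}$, which contradicts Theorem 1(ii). ∎

**Proof of Proposition 5.** Since $2<\Gamma<e^\top\omega$, all $2d+1$ inequalities define facets, and the set is not a simplex. If $\gamma=0$, some $0/1$ vertex lies on $d+1$ facets, so the safe radius is zero.

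Assume $\gamma>0$. Consecutive partial sums of the weights differ by at most $2$, so $\gamma\le1$. A $0/1$ vertex has budget slack at least $\gamma$. Every other vertex lies on the budget facet and has exactly one fractional coordinate, whose distance from $\{0,1\}$ is at least $\gamma/2$. The set is therefore simple.

In (2), a coordinate facet has $\|g_{v,j}\|_*\le2/\gamma$, and the budget facet has $\|g_{v,j}\|_*\le\|\omega\|_*/\gamma\le2d/\gamma$. Thus $1/\rho_v\le2\sum_j\|g_{v,j}\|_*\le8d/\gamma$, which proves the lower bound.

For the upper bound, let $S$ attain $\gamma$, and let $e_S$ be its indicator vector. If $\omega(S)=\Gamma-\gamma$, choose $l\notin S$ and consider $e_S+(\gamma/\omega_l)e_l$. If $\omega(S)=\Gamma+\gamma$, choose $l\in S$ and consider $e_S-(\gamma/\omega_l)e_l$. In either case, the point is a vertex at distance $\gamma/\omega_l\in(0,\gamma]$ from the hyperplane of a coordinate facet. Hence $\sigma(\Xi_{\omega,\Gamma})\le\gamma$, and Corollary 2 completes the proof. ∎
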